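\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\sign}{sign}

\title{Minimax Classification under Random Perturbation\\ and the Value of Noise Injection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A classifier is trained on $n$ clean samples and tested on inputs corrupted by random noise of size $\omega$. We study how fast it can approach the best classifier for the corrupted inputs, under H\"older smoothness and a margin condition. For noise uniform on a sphere in dimension $d\ge3$, we find the minimax rate jointly in $n$ and $\omega$. It has two phase transitions. Below the first, ordinary $k$ Nearest Neighbors ($k$-NN) is optimal. Above it, ordinary $k$-NN and every method trained on one noisy copy of each sample are polynomially sub-optimal, while repeated noise injection combined with de-noised labels is optimal. For an arbitrary bounded noise law, fixed $\omega$ and margin exponent at most one, the minimax rate is the root mean square of the $n$ largest Fourier coefficients of the noise. The lower-bound technique also determines the minimax risk without smoothness, up to an absolute constant, for every feature distribution and every perturbation mechanism.
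\end{abstract}

\section{Introduction}

Classifiers are often built from carefully curated data and then applied to inputs that have passed through a cheap sensor or a lossy channel. The standard remedy is noise injection, in which the training inputs are corrupted in the same way \cite{HK}. One line of theory treats the corruption as adversarial \cite{WJC}, and sharp nonparametric classification rates for that case were recently obtained in \cite{ZPY}. Another line treats it as random.

For random corruption, Xing, Song and Cheng \cite{XSC} analyzed $k$-NN when the testing point is moved uniformly on a sphere of radius $\omega$. With smoothness $\alpha\le1$ and margin exponent $\beta$, they showed that the minimax regret relative to the \emph{clean} Bayes risk is $\omega^{\alpha(1+\beta)}\vee n^{-\alpha(1+\beta)/(2\alpha+d)}$. Under stronger smoothness they also showed that injecting noise once does not improve $k$-NN for small $\omega$, and they asked when noise injection is beneficial. Their minimax rate cannot decide this. Its first term is paid even when the distribution is known, so it hides the differences between learning methods. This work studies the part of the regret that a method can influence: the excess risk over the Bayes classifier \emph{for the perturbed input}.

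Our main result (Theorem \ref{thm:main}) bounds this excess risk from both sides for an arbitrary bounded noise law. It has several consequences. First, for spherical noise the bounds match jointly in $n$ and $\omega$, and they show phase transitions at $\omega=h$ and $\omega=h^{1/d}$, where $h=n^{-1/(2\alpha+d)}$. Second, for fixed $\omega$ and $\beta\le1$ they match for every noise law, and the rate depends on the noise alone. Third, the shape of the noise changes the rate: it is $n^{-1/2}$ for a solid ball and $n^{-(d-1)/(2d)}$ for a sphere, while for the surface of a cube no classifier is uniformly consistent.

For spherical noise these results answer the question of \cite{XSC} in the minimax sense (Theorem \ref{thm:inject}). Noise injection can improve on the rate of $k$-NN exactly when $\omega/h\to\infty$. In that range no algorithm reaches the optimal rate from one noisy copy of each sample, and we give an algorithm that reaches it from many copies.

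The lower-bound technique applies beyond additive noise. When no smoothness is assumed, it gives the minimax excess risk within a factor of 300 for every feature distribution, perturbation mechanism and sample size (Theorem \ref{thm:general}).

Apart from \cite{XSC}, the closest work is on measurement error. Carroll, Delaigle and Hall \cite{CDH} showed that regression on a contaminated future covariate can have rates as fast as $n^{-1/2}$. Long, El Karoui and Rice \cite{LER} and Rimal and Pensky \cite{RP} studied density estimation with Berkson errors. The one-dimensional squared-error upper bounds of \cite{RP}, for noise densities with a prescribed Fourier envelope, contain analogues of our first threshold and of the gain just beyond it. Here we prove lower as well as upper bounds for classification, allow singular noise, and account for the margin and for a rough unknown design density, which causes the second transition. Loustau and Marteau \cite{LM} treat the reverse problem, with noisy training data and a clean target. The rates in \cite{ZPY} use the clean Bayes benchmark.

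\section{Effect of Random Perturbation on the Minimax Risk}

This section sets up the model and states the main theorems. All proofs are in the appendix.

\subsection{Model Setup}

Let $(X,Y)\in\R^d\times\{-1,1\}$ and $\theta(x)=\E(Y\mid X=x)$. We observe $n$ independent copies of $(X,Y)$. At testing time we observe only
\[
\wt X=X+\omega\delta,\qquad \delta\sim\nu,
\]
where $\delta$ is independent of $(X,Y)$. The law $\nu$ is supported in the closed unit ball and is not a point mass. Both $\nu$ and $\omega$ are known, and $\nu_\omega$ denotes the law of $\omega\delta$. \emph{Spherical noise}, the model of \cite{XSC}, means that $\nu$ is uniform on the unit sphere. We write $|\cdot|$ for the Euclidean norm and set $\sign(0)=-1$.

For $0<\alpha\le1$, $\beta\ge0$ and $L\ge1$, let $\cP$ be the class of distributions satisfying the following assumptions.
\begin{enumerate}
\item[A.1] $X$ has a density $f\le L$ that vanishes off its support $\cX\subset[0,1]^d$, and $P(X\in B(x,r))\ge r^d/L$ for $x\in\cX$ and $0<r\le1$.
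\item[A.2] $|\theta(x)-\theta(x')|\le L|x-x'|^\alpha$ for $x,x'\in\cX$.
\item[A.3] $P(|\theta(X)|\le t)\le Lt^\beta$ for $t>0$.
\end{enumerate}
These are the usual design, smoothness and margin conditions \cite{AT,CD,XSC}. They concern only the clean distribution, and $f$ need not be continuous.

Put $F=\nu_\omega*(f\theta)$. Since $\E[Yg(\wt X)]=\int gF$, the Bayes classifier for $\wt X$ is $\sign F$, and the excess risk of a classifier $g$ is
\begin{equation}\label{eq:excess}
\cE(g)=P(Y\ne g(\wt X))-P(Y\neq\sign F(\wt X))=\frac12\int(|F|-gF)=\int_{\{gF<0\}}|F|.
\end{equation}
The regret in \cite{XSC} equals $\cE(g)$ plus a term that does not depend on $g$. We study
\[
\cE^*(n,\omega)=\inf_{\wh g}\sup_{P\in\cP}\E\,\cE(\wh g),
\]
where the infimum is over all possibly randomized learning methods. The positive constants $c,C,n_0$ and those implied by $\asymp$ may depend on $(d,\alpha,\beta,L,\nu)$, but not on $n$ or $\omega$.

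\subsection{Minimax Rate and Phase Transition Phenomenon}

Let $h=n^{-1/(2\alpha+d)}$ and $\wh\nu(\xi)=\E e^{-\mathrm{i}\xi\cdot\delta}$. For an integer $K\ge1$ and a real $t\ge1$ define
\[
G(K)^2=\frac1K\sup_{\Lambda\subset\mathbb Z^d,\ |\Lambda|\le K}\ \sum_{j\in\Lambda}|\wh\nu(j)|^2,
\qquad
G_0(t)^2=\frac1t\sum_{j\in\mathbb Z^d,\ |j|\le t^{1/d}}|\wh\nu(j)|^2,
\]
and set $G(t)=G(\lceil t\rceil)$. Thus $G$ averages the largest Fourier coefficients, and $G_0$ averages those of lowest frequency. On the integers, $G$ is nonincreasing, while $KG(K)^2$ is nondecreasing and at least one.

\begin{theorem}\label{thm:main}
Let $0\le\omega\le1/12$ and $n\ge n_0$.
\begin{enumerate}
\item[(a)] If $\omega\le h$, then $\cE^*(n,\omega)\le Ch^{\alpha(1+\beta)}$, and $k$-NN attains this bound. If $\omega>h$, then Algorithm \ref{alg} attains
\begin{equation}\label{eq:main}
\cE^*(n,\omega)\le C\omega^{\alpha\beta}\Big\{\underbrace{h^\alpha\,G(\omega^d/h^d)}_{\text{Label}}+\underbrace{\omega^\alpha\,G(n\omega^d)}_{\text{Design}}\Big\}.
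\end{equation}
\item[(b)] Suppose that $\beta\le1$, or that the noise is spherical with $d\ge3$ and $\alpha\beta\le d$. Let $L\ge L_0(d,\alpha,\beta,\nu)$. If $\omega\le h$, then $\cE^*(n,\omega)\ge ch^{\alpha(1+\beta)}$. If $\omega>h$, then
\[
\cE^*(n,\omega)\ge c\,\omega^{\alpha\beta}\big\{h^\alpha\,G_0(\omega^d/h^d)+\omega^\alpha\,G(n\omega^d)\big\}.
\]
\end{enumerate}
\end{theorem}

The factor $\omega^{\alpha\beta}$ bounds the mass of the region in which perturbation can change the best decision. There the decision depends on both $\theta$ and $f$. The Label term is the cost of not knowing $\theta$. The Design term is the cost of not knowing $f$, which does not enter the clean Bayes classifier at all.

\begin{corollary}\label{cor:rates}
Under the conditions of Theorem \ref{thm:main}(b), the following hold.
\begin{enumerate}
\item[(i)] For every $\nu$ and every fixed $\omega>0$, we have $\cE^*(n,\omega)\asymp G(n)$ as $n\to\infty$, with constants that also depend on $\omega$.
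\item[(ii)] For spherical noise with $d\ge2$,
\[
\cE^*(n,\omega)\asymp
\begin{cases}
h^{\alpha(1+\beta)},&\omega\le h,\\
\omega^{\alpha\beta}\,h^\alpha\,(h/\omega)^{(d-1)/2},&h\le\omega\le h^{1/d},\\
\omega^{\alpha(1+\beta)}\,(n\omega^d)^{-(d-1)/(2d)},&\omega\ge h^{1/d}.
\end{cases}
\]
\item[(iii)] If $\nu$ has a square-integrable density, then $\cE^*(n,\omega)\asymp\omega^{\alpha\beta}(n\omega^d)^{-1/2}$ for $\omega\ge h$.
\item[(iv)] If $\wh\nu(j)\not\to0$ as $|j|\to\infty$, then $\cE^*(n,\omega)\asymp(\omega\vee h)^{\alpha(1+\beta)}$, and $k$-NN attains this rate.
\end{enumerate}
\end{corollary}

\paragraph{Two Phase Transitions}
In (ii), perturbation below the bandwidth $h$ leaves the rate unchanged. Beyond $h$, the Bayes classifier averages over about $(\omega/h)^{d-1}$ neighborhoods of radius $h$, and their estimation errors partly cancel. Beyond $h^{1/d}$, the main uncertainty lies in how the feature mass is distributed over those neighborhoods.

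\paragraph{Which Perturbations Can Be Learned}
By (i), uniform consistency at a fixed $\omega$ is possible if and only if $\wh\nu(j)\to0$. By Parseval's identity, the rate $n^{-1/2}$ is possible if and only if $\nu$ has a square-integrable density. Neither criterion involves $\alpha$ or $\beta$.

\paragraph{Effect of the Shape of the Noise}
In the expansion of \cite{XSC}, the choice among $\ell_p$ balls and spheres changes only a constant. For the excess risk it changes the rate. Solid balls fall under (iii) and the Euclidean sphere under (ii). The $\ell_1$ and $\ell_\infty$ spheres fall under (iv): the variable $\sum_l\delta_l$, respectively $\delta_1$, has an atom, so its Fourier coefficients do not tend to zero by Wiener's theorem.

\subsection{Comparison with Noise-Injected $k$-NN}

Algorithm \ref{alg} splits each label into a de-noised part and a residual. Both parts vote through noise-injected copies of the input. The de-noised part is small near the decision boundary, so it can vote at a much finer resolution. De-noising labels by $k$-NN is the pre-processing step of \cite{XK}, and the split into a fitted value and a residual is familiar from semi-supervised mean estimation \cite{ZBC}.

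\begin{algorithm}[ht]
\caption{Repeated Noise Injection with De-noised Labels ($\omega>h$)}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} data $(X_1,Y_1),\dots,(X_n,Y_n)$ and a testing point $z$.
\STATE Split the indices into halves $I_1,I_2$. Let $\wh\theta$ be the $k$-NN label average on $I_1$, with $k=\lceil h^{-2\alpha}\rceil$.
\STATE Set $K_1=\lceil\omega^d/h^d\rceil$ and $K_2=\lceil n\omega^d\rceil$. For $b=1,2$ set
\[
\Lambda_b=\{j\in\mathbb Z^d:|\wh\nu(j)|>G(K_b)\},\qquad H_b(x)=(2\pi\omega)^{-d}\sum_{j\in\Lambda_b}\cos(j\cdot x/\omega).
\]
\STATE Take $m\ge G(K_2)^{-2}$. For $i\in I_2$ and $l\le m$, draw $\wt X_{il}=X_i+\omega\delta_{il}$ with independent $\delta_{il}\sim\nu$.
\STATE In a fixed grid of cubes of side $\omega$, let $R$ be the cube containing $z$. Let $R^*$ be the concentric cube of side $2\pi\omega$. Compute
\[
\wh F(z)=\frac1{m|I_2|}\sum_{i\in I_2:\,X_i\in R^*}\ \sum_{l=1}^m\Big[(Y_i-\wh\theta(X_i))H_1(z-\wt X_{il})+\wh\theta(X_i)H_2(z-\wt X_{il})\Big].
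\]
\STATE {\bfseries Output:} $\sign\wh\theta(z)$ if $|\wh\theta(z)|>12L\omega^\alpha$, and $\sign\wh F(z)$ otherwise.
\end{algorithmic}
\end{algorithm}

The noise-injected classifier of \cite{XSC} uses only the \emph{once-injected sample} $(X_i+\omega\delta_i,Y_i)_{i\le n}$. The next theorem compares the three approaches.

\begin{theorem}\label{thm:inject}
Let the noise be spherical, $d\ge3$, $\alpha\beta\le d$, $L\ge L_0$, $n\ge n_0$ and $h<\omega\le1/12$. Put $N=n\omega^{2\alpha+d}$. The ratio $\sup_{P\in\cP}\E\,\cE(\wh g)/\omega^{\alpha(1+\beta)}$ is
\begin{enumerate}
\item[(a)] at least $c$ for $k$-NN on the clean sample, for every $1\le k\le n$;
\item[(b)] at least $cN^{-\frac{2\alpha+d-1}{4\alpha+4d-2}}$ for every method that uses only the once-injected sample;
\item[(c)] at most $CN^{-\frac{d-1}{2d}}$ for Algorithm \ref{alg}, which is minimax rate optimal with $m\asymp(n\omega^d)^{(d-1)/d}$ copies.
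\end{enumerate}
\end{theorem}

The exponent in (c) is strictly larger than the one in (b), because $(d-1)^2>2\alpha$. As $d$ grows they tend to $1/2$ and $1/4$. So no method improves the rate of $k$-NN when $\omega=O(h)$. As soon as $\omega/h\to\infty$, both versions of $k$-NN compared in \cite{XSC} miss the optimal rate by a power of $\omega/h$.

\section{Application to Other Perturbation Models}

We now drop smoothness, the margin condition and additivity. Let $X$ and $\wt X$ take values in standard Borel spaces. Given $(X,Y)$, let $\wt X\sim Q(X,\cdot)$ for a known Markov kernel $Q$. This covers masking, quantization, random rotation and input-dependent noise. The excess risk $\cE$ is still measured against the Bayes classifier for $\wt X$.

\subsection{Known Feature Distribution}

Fix the law $\mu$ of $X$. Let $\wt\mu$ be the law of $\wt X$, and put $T\theta(z)=\E[\theta(X)\mid\wt X=z]$. Operators act on vector-valued functions coordinatewise. Call a measurable function $u$ with values in some finite-dimensional Euclidean space \emph{$n$-admissible} if
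\[
|u|\le1\qquad\text{and}\qquad\int uu^\top d\mu\preceq I/n.
\]
The second condition is equivalent to $|\int u\xi\,d\mu|^2\le\|\xi\|_{L^2(\mu)}^2/n$ for all $\xi\in L^2(\mu)$. Define
\begin{equation}\label{eq:Gamma}
\Gamma_n=\sup\Big\{\int|Tu|\,d\wt\mu:\ u\text{ is $n$-admissible}\Big\}.
\end{equation}

\begin{theorem}\label{thm:general}
For every $\mu$, $Q$ and $n\ge1$,
\[
\frac{\Gamma_n}{300}\le\inf_{\wh g}\sup_{|\theta|\le1}\E\,\cE(\wh g)\le\Gamma_n.
\]
The upper bound is attained by a weighted vote $\wh g(z)=\sign\sum_iY_iB(z,X_i)$, where $B$ depends only on $(\mu,Q,n)$.
\end{theorem}

The upper bound uses the duality between linear estimators and Gaussian priors. Juditsky and Nemirovski \cite{JN} used this duality to show that linear estimators in Gaussian noise are optimal up to logarithmic factors, for a wide class of signal sets and norms. A lower bound for estimation does not imply one for classification, which requires only signs. Our proof of the classification bound borrows a self-bounding step from the proof of Grothendieck's inequality in \cite{LP}.

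\begin{corollary}\label{cor:group}
Let $\mu$ be the uniform law on a compact metrizable abelian group, and let $\wt X=X+\delta$ with $\delta\sim\nu$ arbitrary. Then
\[
\Gamma_n^2=\frac1n\sup_{|\Lambda|\le n}\sum_{\chi\in\Lambda}|\wh\nu(\chi)|^2,
\]
where $\Lambda$ ranges over sets of characters.
\end{corollary}

The constants in Theorem \ref{thm:general} do not depend on the dimension. For example, flip each coordinate of a uniform point of $\{-1,1\}^d$ independently with probability $p<1/2$, and take $n=\lfloor d^t\rfloor$ for a non-integer $t>0$. Then $\Gamma_n\to(1-2p)^{\lceil t\rceil}$ as $d\to\infty$.

\subsection{Unknown Feature Distribution}

If nothing is known about the distribution, $k$-NN itself becomes optimal in the limit of infinitely many injections. Let $\wt X$ take values in $\R^d$. Draw $M$ independent pairs by choosing a training pair uniformly and passing its input through $Q$. Let $\wh g_M$ be $k_M$-NN on these pairs, with distance ties broken by index, where $k_M\to\infty$ and $k_M/M\to0$. Define
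\[
\Delta_n=\sup_{x_1,\dots,x_n}\frac1n\int\Big(\sum_{i=1}^nq_i^2\Big)^{1/2},
\]
where $q_i$ is the density of $Q(x_i,\cdot)$, and the integral is taken, with respect to any common dominating measure.

\begin{corollary}\label{cor:free}
Every method has worst-case expected excess risk at least $\Delta_n/300$ over all distributions of $(X,Y)$. For every distribution, $\limsup_{M\to\infty}\E\,\cE(\wh g_M)\le2\Delta_n$.
\end{corollary}

\section{Conclusion and Discussion}

Once the irreducible cost of perturbation is removed, the difficulty of classification is governed by the Fourier coefficients of the noise. For spherical noise this gives the full phase diagram. It also shows that noise injection helps beyond the bandwidth $h$, and that one injection per sample does not give the full benefit.

Some cases remain open. For general noise our lower bound requires $\beta\le1$. When $\omega\to0$ and the largest Fourier coefficients lie at high frequencies, the Label terms in Theorem \ref{thm:main}(a) and (b) may differ. We have also not treated $\alpha>1$ or an unknown noise law.

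\appendix

\section{A Lower Bound for Linear Families}

We use the Gaussian Poincar\'e inequality: $\operatorname{Var}\varphi(W)\le\E|\nabla\varphi(W)|^2$ for a standard Gaussian vector $W$ and a Lipschitz function $\varphi$.

\begin{proposition}\label{prop}
Let $\mu,\wt\mu$ be finite measures, let $T:L^2(\mu)\to L^2(\wt\mu)$ be a bounded linear operator, and define $\Gamma_n$ by \eqref{eq:Gamma}. For $\|a\|_\infty\le1$, let $P_a=(1+Aa)P_0$ be probability laws, where $A$ is linear and
\[
\|Aa\|_\infty\le\|a\|_\infty,\qquad\|Aa\|_{L^2(P_0)}\le\|a\|_{L^2(\mu)}.
\]
Then every $[-1,1]$-valued rule $\wh g$ based on $n$ independent observations from $P_a$ satisfies
\[
\sup_{\|a\|_\infty\le1}\E\,\frac12\int\big(|Ta|-\wh g\,Ta\big)\,d\wt\mu\ge\frac{\Gamma_n}{300}.
\]
\end{proposition}

\begin{proof}
\textit{Step 0: the prior.} Put $n'=50n$ and $\Gamma=\Gamma_{n'}$. Boundedness of $T$ gives $\Gamma<\infty$, and rescaling $u$ gives $\Gamma\ge\Gamma_n/\sqrt{50}$. We may assume $\Gamma>0$. Fix an $n'$-admissible $u$, and let $W$ be a standard Gaussian vector of the same dimension. Define
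\[
b_W(x)=e^{(|u(x)|^2-1)/2}\sin\langle u(x),W\rangle,\qquad a_W=b_W/2,\qquad V_z=(Tb_W)(z),
\]
taking a jointly measurable version of $V$. The function $b_W$ is odd in $W$, and $|b_W|\le1$. Also $\nabla_Wb_W=\rho_Wu$ for a scalar function with $|\rho_W|\le1$. Gaussian integration by parts gives $\E[b_WW]=e^{-1/2}u$. Hence, for almost every $z$,
\begin{equation}\label{eq:first}
\E V_z=0,\qquad \E[V_zW]=e^{-1/2}\,Tu(z).
\end{equation}
Below, $\|V_z\|_p$ is the $L^p$ norm over $W$.

\textit{Step 1: the second moment of $V_z$.} Let $(e_l)_{l\ge1}$ be an orthonormal basis of the Gaussian $L^2$ space, and put $v_l(x)=\E[b_W(x)e_l(W)]$. Then $\sum_lv_l^2\le1$. For $\xi\in L^2(\mu)$, Parseval's identity and the Poincar\'e inequality give
\[
\sum_l\Big(\int v_l\xi\,d\mu\Big)^2=\operatorname{Var}\int b_W\xi\,d\mu\le\E\Big|\int u\rho_W\xi\,d\mu\Big|^2\le\frac{\|\xi\|^2_{L^2(\mu)}}{n'}.
\]
So every finite vector $(v_1,\dots,v_l)$ is itself $n'$-admissible. Since $\|V_z\|_2^2=\sum_l(Tv_l(z))^2$, monotone convergence yields
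\begin{equation}\label{eq:second}
\int\|V_z\|_2\,d\wt\mu\le\Gamma.
\end{equation}

\textit{Step 2: the first moment of $V_z$.} By \eqref{eq:first}, $e^{-1/2}|Tu(z)|=\E[V_z\zeta]$ for a standard normal variable $\zeta$. H\"older's inequality with exponents $(2,4,4)$ bounds this by $3^{1/4}\|V_z\|_1^{1/2}\|V_z\|_2^{1/2}$. Integrating, and using the Cauchy--Schwarz inequality and \eqref{eq:second}, we get
\begin{equation}\label{eq:l1}
\int\|V_z\|_1\,d\wt\mu\ge\frac{1}{e\sqrt3\,\Gamma}\Big(\int|Tu|\,d\wt\mu\Big)^2.
\end{equation}

\textit{Step 3: the information in the sample.} We have $1+Aa_W\ge1/2$. So the Fisher information of the sample about $W$, in a unit direction $v$, is
\[
n\int\frac{(A\partial_va_W)^2}{1+Aa_W}\,dP_0\le\frac n2\int\langle u,v\rangle^2d\mu\le\frac1{100}.
\]
Put $\bar g_z(W)=\E[\wh g(z)\mid W]$. Its derivative in direction $v$ is the expectation of $\wh g(z)$ times the score. Differentiation under the integral is valid because the likelihood has bounded derivatives in $W$. Thus $|\nabla\bar g_z|\le1/10$, and the Poincar\'e inequality gives $\operatorname{Var}\bar g_z\le1/100$. Since $\E V_z=0$,
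\[
\E[\wh g(z)V_z]=\E[\bar g_z(W)V_z]\le\|V_z\|_2/10.
\]

\textit{Step 4: conclusion.} The loss averaged over the prior is $\frac14\int(\|V_z\|_1-\E[\wh g(z)V_z])\,d\wt\mu$. Apply \eqref{eq:second}, \eqref{eq:l1} and Step 3, and let $\int|Tu|\,d\wt\mu$ approach $\Gamma$. The supremum of the loss is at least
\[
\frac14\Big(\frac1{e\sqrt3}-\frac1{10}\Big)\Gamma\ge\frac{\Gamma}{40}\ge\frac{\Gamma_n}{300}.\qedhere
\]
\end{proof}

\section{Proofs of the Results in Section 2}

\subsection{Theorem \ref{thm:main}(a)}

\begin{proof}
Steps 1 and 2 are standard $k$-NN arguments, as in \cite{CD,XSC}. Step 3 reduces the problem to a region near the decision boundary, and Step 4 bounds the error of $\wh F$ there.

\textit{Step 1: the $k$-NN estimate.} For $x\in\cX$, $z\in\R^d$ and $t>0$, we claim that
\begin{equation}\label{eq:pilot}
P\big(|\wh\theta(z)-\theta(x)|>2L|z-x|^\alpha+t\big)\le C\exp(-ct^2/h^{2\alpha}).
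\end{equation}
Let $r=(2Lk/|I_1|)^{1/d}\asymp h$. By A.1 and Chernoff's bound, $B(x,r)$ contains at least $k$ points of the first half, except with probability at most $e^{-k/4}$. In that case the $k$ neighbors of $z$ lie within $2|z-x|+r$ of $x$. The mean of $\wh\theta(z)$ given the inputs is then within $2L|z-x|^\alpha+Lr^\alpha$ of $\theta(x)$. Hoeffding's inequality proves \eqref{eq:pilot} for $2Lr^\alpha\le t\le2$. Smaller $t$ are covered by enlarging $C$, and for $t>2$ the probability is zero. In particular, $\E(\wh\theta(x)-\theta(x))^2\le Ch^{2\alpha}$ on $\cX$.

We record three more facts. Since $|F|\le\nu_\omega*(f|\theta|)$, every measurable set $S$ satisfies
\begin{equation}\label{eq:dom}
\int_S|F|\le\E\big[|\theta(X)|1\{\wt X\in S\}\big].
\end{equation}
The value $F(\wt X)$ involves only points within $2\omega$ of $X$, so A.2 gives
\begin{equation}\label{eq:sign}
|\theta(X)|>2L\omega^\alpha\quad\Longrightarrow\quad\theta(X)F(\wt X)\ge0.
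\end{equation}
Finally, summing A.3 over dyadic ranges of $|\theta(X)|/s^\alpha$ gives, for $s>0$,
\begin{equation}\label{eq:peel}
\E\big[|\theta(X)|\exp(-c\,\theta(X)^2/s^{2\alpha})\big]\le Cs^{\alpha(1+\beta)}.
\end{equation}

\textit{Step 2: ordinary $k$-NN.} Let $s=\omega\vee h$. Suppose that $|\theta(X)|>4Ls^\alpha$ and $F(\wt X)\sign\wh\theta(\wt X)<0$. By \eqref{eq:sign},
\[
|\wh\theta(\wt X)-\theta(X)|\ge|\theta(X)|>2L\omega^\alpha+|\theta(X)|/2.
\]
Apply \eqref{eq:pilot}, \eqref{eq:dom} and \eqref{eq:peel}, and use A.3 on the event $|\theta(X)|\le4Ls^\alpha$. This gives
\begin{equation}\label{eq:plain}
\E\,\cE(\sign\wh\theta)\le C(\omega\vee h)^{\alpha(1+\beta)},
\end{equation}
which settles the case $\omega\le h$.

\textit{Step 3: localization.} Let $\omega>h$, and let $\wh g$ be the output of Algorithm \ref{alg}. Let $U$ be the set of points within distance $\omega$ of $\{x\in\cX:|\theta(x)|\le30L\omega^\alpha\}$. Define the event
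\[
\mathcal B=\big\{|\wh\theta(\wt X)-\theta(X)|>3L\omega^\alpha+|\theta(X)|/2\big\}.
\]
Suppose that $\mathcal B$ fails. If $|\wh\theta(\wt X)|>12L\omega^\alpha$, then $|\theta(X)|>6L\omega^\alpha$ and $\wh\theta(\wt X)$ has the sign of $\theta(X)$. Hence $\wh g(\wt X)F(\wt X)\ge0$ by \eqref{eq:sign}. If instead $|\wh\theta(\wt X)|\le12L\omega^\alpha$, then $|\theta(X)|\le30L\omega^\alpha$, so $\wt X\in U$ and the algorithm outputs $\sign\wh F(\wt X)$.

On the part of $\{\wh gF<0\}$ that lies in $U$ and where $\wh F$ is used, we have $|F|\le|\wh F-F|$. Applying \eqref{eq:dom} to the remaining part gives
\begin{equation}\label{eq:split}
\E\,\cE(\wh g)\le\E\int_U|\wh F-F|+\E\big[|\theta(X)|1_{\mathcal B}\big].
\end{equation}
By \eqref{eq:pilot} and \eqref{eq:peel}, the last term is at most $Ch^{\alpha(1+\beta)}\exp\{-c(\omega/h)^{2\alpha}\}$. This is at most $C\omega^{\alpha\beta}h^\alpha G(K_1)$, because $G(K_1)\ge K_1^{-1/2}$.

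If a grid cube $R$ meets $U$, then $R^*$ contains a ball $B(x,\omega)$ with $x\in\cX$, and $|\theta|\le C\omega^\alpha$ on $R^*\cap\cX$. The cubes $R^*$ have bounded overlap. By A.1 and A.3, at most $C\omega^{\alpha\beta-d}$ grid cubes meet $U$.

\textit{Step 4: the error on one cube.} Fix such a cube $R$, and condition on the first half of the data. Put $w_1=Y-\wh\theta(X)$, $w_2=\wh\theta(X)$ and $\bar w_b(x)=\E[w_b\mid X=x]$. Regard $R^*$ as a torus, and let $F_b$ be the periodic convolution of $\nu_\omega$ with $f\bar w_b$. Since $R-\omega\delta\subset R^*$, we have $F=F_1+F_2$ on $R$.

On $R$, the function $\wh F$ is the real part of $\wh F_1+\wh F_2$. Here $\wh F_b$ is the trigonometric polynomial whose coefficient of $e^{\mathrm{i}j\cdot z/\omega}$, for $j\in\Lambda_b$, is
\[
\frac{(2\pi\omega)^{-d}}{|I_2|}\sum_{i\in I_2}w_{b,i}\,1\{X_i\in R^*\}\,e^{-\mathrm{i}j\cdot X_i/\omega}\cdot\frac1m\sum_{l=1}^me^{-\mathrm{i}j\cdot\delta_{il}}.
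\]
This is unbiased for the corresponding coefficient of $F_b$. The average over $l$ has second absolute moment at most $|\wh\nu(j)|^2+1/m$.

By the definition of $G$, we have $|\Lambda_b|<K_b$. Also $1/m\le G(K_2)^2\le G(K_1)^2$. Hence $\sum_{j\in\Lambda_b}(|\wh\nu(j)|^2+1/m)\le2K_bG(K_b)^2$. Off $\Lambda_b$ we have $|\wh\nu(j)|\le G(K_b)$. Parseval's identity therefore gives
\[
\E\int_{R^*}|\wh F_b-F_b|^2\le G(K_b)^2\Big\{\int_{R^*}f^2\bar w_b^2+\frac{CK_b}{n\omega^d}\,\E\big[w_b^21\{X\in R^*\}\big]\Big\}.
\]
Now average over the first half. For $b=1$, use $\E\bar w_1(x)^2\le Ch^{2\alpha}$, $|w_1|\le2$ and $K_1/(n\omega^d)\le2h^{2\alpha}$. The braces are then at most $C\omega^dh^{2\alpha}$. For $b=2$, use $\E\wh\theta(x)^2\le C\omega^{2\alpha}$ on $R^*\cap\cX$ and $K_2\le2n\omega^d$. The braces are then at most $C\omega^{d+2\alpha}$. By the Cauchy--Schwarz inequality,
\[
\E\int_R|\wh F-F|\le C\omega^d\{h^\alpha G(K_1)+\omega^\alpha G(K_2)\}.
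\]
Summing over the cubes counted in Step 3 and using \eqref{eq:split} proves \eqref{eq:main}.
\end{proof}

\subsection{Theorem \ref{thm:main}(b)}\label{sec:lower}

\begin{proof}
The idea is to construct a distribution that satisfies the margin condition, but whose perturbed signal $F$ vanishes on a set of volume of order $\omega^{\alpha\beta}$. On that set the best decision is determined by small changes of $\theta$ or $f$. Throughout, $\epsilon>0$ is a sufficiently small constant that does not depend on $L$, $n$ or $\omega$. Both cases of the theorem have $\alpha\beta\le d$.

\textit{Step 0: distributions built from a pattern.} A \emph{pattern} consists of a union $D\subset[-5,5]^d$ of one or two disjoint closed boxes, and a Lipschitz function $\psi:D\to[-1,1]$ with $\operatorname{Vol}\{|\psi|\le t\}\le Ct^\beta$ for all $t>0$.

Let $s=\omega\vee h$, $q=\lfloor1/(12s)\rfloor$ and $p=\lceil qs^{\alpha\beta/d}\rceil$. Then $p\le q$ and $(ps)^d\asymp s^{\alpha\beta}$. Place in $[0,1]^d$ a grid of cells of side $12s$, with centers $c_i$ for $i\in\{1,\dots,q\}^d$. Call a cell \emph{active} if $\|i\|_\infty\le p$. Let $X$ be uniform on $\bigcup_i(c_i+sD)$, and let $f_0\asymp1$ be the value of its density. On $c_i+sD$ define
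\[
\theta_0(x)=\begin{cases}\frac12s^\alpha\psi((x-c_i)/s),&\text{if $i$ is active},\\[2pt]-\frac12s^\alpha(\|i\|_\infty-p)^\alpha,&\text{otherwise.}\end{cases}
\]
Then $|\theta_0|\le1/2$, and A.1--A.3 hold for large $L$, as follows.

For A.1, a ball of radius $r\le Cs$ centered in a box has a fixed fraction of its volume in that box. A ball of radius $Cs<r\le1$ centered in the support contains at least $c(r/s)^d$ cells.

For A.2 within one cell, use that $\psi$ is bounded and Lipschitz. Support points in cells $i\ne i'$ are at least $2s\|i-i'\|_\infty$ apart, and their values of $\theta_0$ differ by at most $(s\|i-i'\|_\infty)^\alpha$.

For A.3, let $t\le1$. The active cells contribute at most $Cs^{\alpha\beta}(t/s^\alpha)^\beta=Ct^\beta$. The other cells contribute only if $t\ge s^\alpha/2$, and then at most $C(ps+t^{1/\alpha})^d\le Ct^\beta$.

After enlarging $L_0$, the assumptions also hold for any density within a factor of two of this one, and for any $\theta$ with a comparable H\"older constant and $|\theta_0|/2\le|\theta|\le1$.

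\textit{Step 1: the case $\omega\le h$.} Take $D=[-5,5]^d$, and let $\psi\equiv\pm\epsilon$ with a separate sign in each active cell. The checks in Step 0 are unchanged. On $c_i+h[-4,4]^d$, the function $F$ equals $\pm\epsilon f_0h^\alpha/2$ with the sign of that cell. Flipping one sign changes the law of the sample by a Kullback--Leibler divergence of at most $Cn\epsilon^2h^{2\alpha+d}=C\epsilon^2$. For small $\epsilon$ the total variation distance is therefore at most $1/2$. Under independent uniform signs, every classifier then errs with probability at least $1/4$ at each point of these cubes. By \eqref{eq:excess}, $\cE^*\ge c(ph)^dh^\alpha\ge ch^{\alpha(1+\beta)}$.

From now on $s=\omega>h$.

\textit{Step 2: patterns erased by the noise.} We construct a pattern, a set $Z_0\subset[-2,2]^d$, a ball $J=B(x_0,\epsilon_0)$ with $\epsilon_0\le1/10$, and a disjoint translate $J+v\subset D$, such that
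\begin{equation}\label{eq:null}
\begin{gathered}
\nu*(\psi1_D)=0\text{ on }Z_0,\qquad\operatorname{dist}(J+v,Z_0)>1,\\
B(x_0,3\epsilon_0)\subset D,\qquad\psi\ge c\text{ on }B(x_0,3\epsilon_0).
\end{gathered}
\end{equation}

\emph{Pattern I (any $\nu$, $\beta\le1$).} Some coordinate of $\delta$, say $\delta_1$, is not constant. The entire function $\zeta\mapsto\E e^{-\zeta\delta_1}$ has exponential type. If it had no zero, Hadamard's factorization theorem would make it $e^{c'\zeta}$, and $\delta_1$ would be constant. So it has a zero $\zeta_0$, which cannot be real. Take $D=[-5,5]^d$ and $\psi(x)=c\operatorname{Re}e^{\zeta_0x_1}$, with $c>0$ such that $|\psi|\le1$ on $D$. The zeros of $\psi$ in $x_1$ are simple, so $\operatorname{Vol}\{|\psi|\le t\}\le C(t\wedge1)\le Ct^\beta$. Then \eqref{eq:null} holds with $Z_0=[-2,2]^d$, $x_0=0$, $v=(4,0,\dots,0)$ and small $\epsilon_0$.

\emph{Pattern II (spherical noise, $d\ge3$, any $\beta$).} The first $d-2$ coordinates of $\delta$ are uniform on the unit ball of $\R^{d-2}$, by Archimedes' projection theorem. Choose disjoint congruent closed cubes $S_\pm$ in the open ball of radius $1/2$ about the origin of $\R^{d-2}$. Let $D_\pm=S_\pm\times[-5,5]^2$, let $D=D_+\cup D_-$, and set $\psi=\pm1$ on $D_\pm$. For $z\in Z_0=B(0,1/2)$, the point $z-\delta$ lies in $D_+$ and in $D_-$ with equal probability. Choose $x_0$ in the interior of $D_+$ with $|x_0|=1$. Choose $v$ so that $x_0+v$ has the same first $d-2$ coordinates as $x_0$ and last two coordinates $(4,0)$. Then \eqref{eq:null} holds for small $\epsilon_0$.

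For either pattern put $\Omega=\bigcup(c_i+\omega J)$ and $Z=\bigcup(c_i+\omega Z_0)$, with unions over the active cells. The signal $F_0$ of the distribution in Step 0 vanishes on $Z$. Functions on $\Omega$ are extended by zero.

\textit{Step 3: reduction to Fourier coefficients.} For a smooth radial function $\phi$ supported in $B(0,\epsilon_0)$, write $\phi_r=r^{-d}\phi(\cdot/r)$. Let $\kappa$ be $\nu$ or $\nu*\phi_{r/\omega}$ with $r\le\omega$. Let $\kappa_\omega$ be $\nu_\omega$ or $\nu_\omega*\phi_r$, respectively.

Consider a family in $\cP$ indexed by $a\in L^\infty(\Omega)$ with $\|a\|_\infty\le1$. Suppose that one observation has law $(1+Aa)P_0$, where $A$ is linear, and that for some $\lambda,\tau>0$,
\begin{equation}\label{eq:family}
\|Aa\|_\infty\le\|a\|_\infty,\qquad\|Aa\|_{L^2(P_0)}\le\lambda\|a\|_{L^2(dx)},\qquad F_a=\tau\,\kappa_\omega*a\ \text{ on }Z.
\end{equation}
We claim that if $K\ge n\lambda^2\omega^d$ and $\Lambda\subset\mathbb Z^d$ has at most $K$ elements, then every method satisfies
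\begin{equation}\label{eq:claim}
\sup_a\E\,\cE(\wh g)\ge c\,\tau\,\omega^{\alpha\beta}S,\qquad\text{where }S^2=\frac1K\sum_{j\in\Lambda}|\wh\kappa(j)|^2.
\end{equation}

On the torus $[-\pi,\pi)^d$ let $u^0(x)=K^{-1/2}(\cos j\cdot x,\ \sin j\cdot x)_{j\in\Lambda}$. Then $|u^0|\le1$, and Bessel's inequality gives $\int u^0(u^0)^\top dx\preceq(2\pi)^dI/K$. The periodic convolution $\kappa*u^0$ has constant norm $S$. Cut the torus into a bounded number of cubes, each of which fits in a translate of $J$. By the triangle inequality, restricting $u^0$ to one of them and translating gives a function $u^1$ supported in $J$ with
\[
\int_{\R^d}|\kappa*u^1|\ge cS.
\]
The function $u^1$ satisfies the same two bounds as $u^0$.

For Pattern I, $\kappa*u^1$ is supported in $Z_0$. For Pattern II, it is supported in the shell $0.8\le|z-x_0|\le1.2$. Every sphere about $x_0$ in this shell has at least a fixed fraction of its area in $Z_0$, and $\kappa$ is rotation invariant. Averaging over rotations about $x_0$ shows that some rotation of $u^1$ has a fixed fraction of the integral in $Z_0$. So in both cases we may assume $\int_{Z_0}|\kappa*u^1|\ge cS$.

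Let $u$ have one block of coordinates $(2\pi)^{-d/2}u^1((x-c_i)/\omega)$ for each active cell. The blocks have disjoint supports. For $d\mu=\lambda^2dx$ on $\Omega$ we get $\int uu^\top d\mu\preceq\lambda^2\omega^dI/K\preceq I/n$. Take $\wt\mu$ to be Lebesgue measure on $Z$ and $Ta=\tau\kappa_\omega*a$. Then $\Gamma_n\ge c\tau(p\omega)^dS$. Since $|F|-gF\ge0$ off $Z$, Proposition \ref{prop} and \eqref{eq:excess} prove \eqref{eq:claim}.

\textit{Step 4: the Design term.} Keep $\theta=\theta_0$. Put $a'(x)=a(x)/\psi((x-c_i)/\omega)$ on each active ball $c_i+\omega J$. Multiply the density of $X$ by $1+Aa$, where
\[
Aa(x)=\epsilon\{a'(x)-a'(x-\omega v)\}.
\]
The result is a probability density. By \eqref{eq:null}, the translated term does not affect $F_a$ on $Z$. Thus \eqref{eq:family} holds with $\kappa=\nu$, $\lambda=1$ and $\tau=\epsilon f_0\omega^\alpha/2$. Take $K=\lceil n\omega^d\rceil$ and the supremum over $\Lambda$ in \eqref{eq:claim}. This gives $\cE^*\ge c\,\omega^{\alpha(1+\beta)}G(n\omega^d)$.

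\textit{Step 5: the Label term.} Keep the law of $X$, and set
\begin{equation}\label{eq:labels}
\theta_a=\theta_0+\epsilon r^\alpha\phi_r*a,\qquad r\le\omega.
\end{equation}
The added function is bounded by $C\epsilon r^\alpha$ and has Lipschitz constant at most $C\epsilon r^{\alpha-1}$, so its $\alpha$-H\"older constant is at most $C\epsilon$. It is supported where $\theta_0\ge c\omega^\alpha$. Hence the family lies in $\cP$.

Take $r=h$ and $\phi\ge0$ with integral one. Then $\wh\phi\ge1/2$ on the unit ball. We have
\[
Aa(x,y)=\frac{y\,\epsilon h^\alpha(\phi_h*a)(x)}{1+y\theta_0(x)},
\]
so \eqref{eq:family} holds with $\lambda=h^\alpha$ and $\tau=\epsilon f_0h^\alpha$. Here $n\lambda^2\omega^d=(\omega/h)^d$. Use \eqref{eq:claim} with $\Lambda=\{j:|j|\le\omega/h\}$ and $K=C(\omega/h)^d$. This gives $\cE^*\ge c\,\omega^{\alpha\beta}h^\alpha G_0(\omega^d/h^d)$. Averaging this bound with that of Step 4 completes the proof.
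\end{proof}

\subsection{Corollary \ref{cor:rates}}

\begin{proof}
(i) Since $K_1\le K_2$ and $KG(K)^2$ is nondecreasing,
\[
h^{2\alpha}G(K_1)^2\le h^{2\alpha}(K_2/K_1)G(K_2)^2\le2G(K_2)^2.
\]
For fixed $\omega$, both bounds in Theorem \ref{thm:main} are therefore of order $G(K_2)$. The two monotonicity properties of $G$ give $G(K_2)\asymp G(n)$.

(ii) We use the classical bound $|\wh\nu(\xi)|\le C(1+|\xi|)^{-(d-1)/2}$ for the sphere. It gives $KG(K)^2\le CK^{1/d}$, and also the upper bound in
\begin{equation}\label{eq:sphere}
\sum_{|j|\le t}|\wh\nu(j)|^2\asymp t,\qquad t\ge1.
\end{equation}
For the lower bound, put $\ell=\lceil t/\sqrt d\rceil$, and let $\Phi$ be the product Fej\'er kernel with frequencies $\|j\|_\infty<\ell$. Its coefficients lie in $[0,1]$. It is nonnegative, and it is at least $c\ell^d$ on $B(0,1/\ell)$. For independent $\delta,\delta'\sim\nu$, the sum in \eqref{eq:sphere} is thus at least
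\[
\E\Phi(\delta-\delta')\ge c\ell^dP(|\delta-\delta'|\le1/\ell)\ge c\ell.
\]
Hence $G(t)\asymp G_0(t)\asymp t^{-(d-1)/(2d)}$. The ratio of the Design term to the Label term is then of order $(\omega/h^{1/d})^\alpha$, which gives the stated regimes.

(iii) By Parseval's identity, $1\le\sum_j|\wh\nu(j)|^2<\infty$. So $G(t)\asymp G_0(t)\asymp t^{-1/2}$, and the Label term dominates.

(iv) Here $\inf_KG(K)>0$, so the Design term gives the lower bound for $\omega>h$. The upper bound is \eqref{eq:plain}.
\end{proof}

\subsection{Theorem \ref{thm:inject}}

\begin{proof}
We use the constructions of Appendix \ref{sec:lower} with $s=\omega$, and put $\gamma=(d-1)/2$.

(a) Let $D_-\subset B(0,1/8)$ be a cube centered at the origin, and let $D_+=D_-+(1,0,\dots,0)$. Use the pattern with $\psi=-1$ on $D_-$ and $\psi=\epsilon$ on $D_+$. Let $z$ lie within $c\omega$ of the center of an active cell. The sphere of radius $\omega$ about $z$ has a fixed fraction of its area in the positive box of that cell, and it meets no other box. Hence $F(z)\ge c\epsilon\omega^\alpha$.

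A ball $B(z,t)$ that meets any positive box has $t\ge\omega/2$. In such a ball the boxes with $\theta_0\le-\omega^\alpha/2$ have mass at least $c(t\wedge1)^d$. The positive boxes, where $\theta_0=\epsilon\omega^\alpha/2$, have mass at most $C(t\wedge1)^d$. For small $\epsilon$ it follows that $\E[Y1\{X\in B(z,t)\}]\le0$ for every $t\in(0,\infty]$.

Condition on the distance $t$ from $z$ to its $(k+1)$th neighbor, with $t=\infty$ if $k=n$. The unordered $k$ nearest pairs are then independent draws from the distribution conditioned on $X\in B(z,t)$. Their labels have nonpositive mean, so $k$-NN outputs $-1$ with probability at least $1/2$. Integrating over these points $z$ in \eqref{eq:excess} gives the bound $c\omega^{\alpha(1+\beta)}$.

(b) By \eqref{eq:sphere}, there is a constant $C_0>1$ such that $\sum_{t<|j|\le C_0t}|\wh\nu(j)|^2\ge ct$ for all $t\ge1$. Choose a smooth radial probability density $\phi^0$ supported in a ball so small that it lies in $B(0,\epsilon_0)$ and $\wh{\phi^0}\ge1/2$ on $B(0,C_0)$. Let $\phi$ be the $d$-fold Laplacian of $\phi^0$. Then
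\[
|\wh\phi(\xi)|\le C|\xi|^\gamma\ \text{ for all }\xi,\qquad|\wh\phi(\xi)|\ge1/2\ \text{ for }1\le|\xi|\le C_0.
\]
Use Pattern II and the family \eqref{eq:labels}, with $r=\omega N^{-1/(2\alpha+2d-1)}\le\omega$.

One observation is now $(X+\omega\delta,Y)$. Let $\wt f$ be the density of $X+\omega\delta$, which does not depend on $a$. The observation law is $(1+Aa)P_0$ with
\[
Aa(z,y)=\frac{y\,\epsilon f_0r^\alpha(\nu_\omega*\phi_r*a)(z)}{\wt f(z)+yF_0(z)}.
\]
The numerator vanishes unless the sphere of radius $\omega$ about $z$ meets some ball $c_i+\omega B(x_0,2\epsilon_0)$. In that case a fixed fraction of its area lies in $c_i+\omega B(x_0,3\epsilon_0)$, so $\wt f(z)\ge c$. Also $|F_0|\le\wt f/2$. Moreover,
\[
\sup_\xi|\wh\nu(\omega\xi)\wh\phi(r\xi)|\le C(r/\omega)^\gamma.
\]
By Plancherel's identity, \eqref{eq:family} holds with $\lambda=r^\alpha(r/\omega)^\gamma$ and $\tau=\epsilon f_0r^\alpha$.

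The choice of $r$ gives $n\lambda^2\omega^d=(\omega/r)^d$. Take $K=C(\omega/r)^d$ and $\Lambda=\{j:\omega/r<|j|\le C_0\omega/r\}$. Then $S\ge c(r/\omega)^\gamma$, and \eqref{eq:claim} gives the lower bound
\[
c\,\omega^{\alpha(1+\beta)}(r/\omega)^{\alpha+\gamma}=c\,\omega^{\alpha(1+\beta)}N^{-\frac{2\alpha+d-1}{4\alpha+4d-2}}.
\]

(c) Substitute $G(t)\asymp t^{-\gamma/d}$ in \eqref{eq:main}. The ratio is at most $C\{N^{-(\alpha+\gamma)/(2\alpha+d)}+(n\omega^d)^{-\gamma/d}\}$. Both terms are at most $N^{-\gamma/d}$, because $\gamma/d<1/2$ and $n\omega^d\ge N\ge1$. Optimality follows from Corollary \ref{cor:rates}(ii), and $G(K_2)^{-2}\asymp(n\omega^d)^{(d-1)/d}$.
\end{proof}

\section{Proofs of the Results in Section 3}

\subsection{Theorem \ref{thm:general}}

\begin{proof}
Here $\cE(g)=\frac12\int(|T\theta|-g\,T\theta)\,d\wt\mu$. The lower bound is Proposition \ref{prop} with $P_0=\mu\otimes\mathrm{Unif}\{-1,1\}$ and $A\theta(x,y)=y\theta(x)$.

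For the upper bound, identify $B\in L^2(\wt\mu\otimes\mu)$ with its integral operator. For a vector-valued $u$ of any finite dimension with $|u|\le1$, put
\[
\Phi(B,u)=\int\Big\{|(T-B)u(z)|^2+\frac1n\|B(z,\cdot)\|_{L^2(\mu)}^2\Big\}^{1/2}d\wt\mu(z).
\]
Let $\wh t(z)=n^{-1}\sum_iY_iB(z,X_i)$. The bias--variance decomposition at each $z$ gives
\[
\E\,\cE(\sign\wh t\,)\le\E\int|\wh t-T\theta|\,d\wt\mu\le\Phi(B,\theta).
\]
So it suffices to find $B$ with $\sup_u\Phi(B,u)\le\Gamma_n$.

\textit{Step 1: a kernel for a fixed $u$.} Put $\Sigma=\int uu^\top d\mu$ and $B_u(z,x)=Tu(z)^\top(\Sigma+I/n)^{-1}u(x)$. Then
\[
(T-B_u)u=(I+n\Sigma)^{-1}Tu,\qquad\frac1n\|B_u(z,\cdot)\|^2=Tu(z)^\top n\Sigma(I+n\Sigma)^{-2}\,Tu(z).
\]
Since $T$ is an $L^2$ contraction, $\|B_u\|_{L^2(\wt\mu\otimes\mu)}\le\sqrt n$. Adding the two terms gives $\Phi(B_u,u)=\int|Tu'|\,d\wt\mu$ with $u'=(I+n\Sigma)^{-1/2}u$. The function $u'$ is $n$-admissible, so $\Phi(B_u,u)\le\Gamma_n$.

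\textit{Step 2: one kernel for all $u$.} The ball $\{\|B\|\le\sqrt n\}$ is weakly compact. The map $\Phi(\cdot,u)$ is convex and norm continuous, hence weakly lower semicontinuous. For $u_1,u_2$ and $t\in[0,1]$, the concatenation $u=(\sqrt t\,u_1,\sqrt{1-t}\,u_2)$ satisfies $|u|\le1$ and
\[
\Phi(B,u)\ge t\,\Phi(B,u_1)+(1-t)\,\Phi(B,u_2)\qquad\text{for all }B.
\]
Under these three conditions, Fan's minimax theorem \cite{Fan} states that $\min_B\sup_u\Phi=\sup_u\min_B\Phi$. By Step 1 this value is at most $\Gamma_n$.
\end{proof}

\subsection{Corollaries \ref{cor:group} and \ref{cor:free}}

\begin{proof}[Proof of Corollary \ref{cor:group}]
Here $\wt\mu=\mu$ and $Tu=\nu*u$. For an $n$-admissible $u$, the numbers $c_\chi=|\int u\bar\chi\,d\mu|^2$ satisfy $c_\chi\le1/n$ and $\sum_\chi c_\chi\le1$. Hence $(\int|Tu|\,d\mu)^2\le\sum_\chi c_\chi|\wh\nu(\chi)|^2$, which is at most the stated value. Conversely, let $|\Lambda|\le n$. The function $u=n^{-1/2}(\operatorname{Re}\chi,\operatorname{Im}\chi)_{\chi\in\Lambda}$ is $n$-admissible by Bessel's inequality, and $|Tu|^2\equiv n^{-1}\sum_{\chi\in\Lambda}|\wh\nu(\chi)|^2$.
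\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:free}]
For the lower bound, let $\mu$ be the empirical law of $x_1,\dots,x_n$. Put $u_i(x)=1\{x=x_i\}/\#\{l:x_l=x_i\}$. Then $u=(u_1,\dots,u_n)$ is $n$-admissible, and $Tu_i\,d\wt\mu=Q(x_i,\cdot)/n$. Apply Theorem \ref{thm:general} and take the supremum over $x_1,\dots,x_n$.

For the upper bound, consider the signed measures $\sigma=\E[YQ(X,\cdot)]$ and $\sigma_n=n^{-1}\sum_iY_iQ(X_i,\cdot)$. With $\|\cdot\|$ the total variation norm, $\cE(g)=\frac12(\|\sigma\|-\int g\,d\sigma)$. Therefore
\[
\cE(g)\le\frac12\Big(\|\sigma_n\|-\int g\,d\sigma_n\Big)+\|\sigma_n-\sigma\|.
\]
Given the training data, the first term is the excess risk of $g$ under the law of the injected pairs. Stone's theorem states that $k_M$-NN is consistent for every distribution on $\R^d\times\{-1,1\}$ when $k_M\to\infty$ and $k_M/M\to0$ \cite[Chapter 6]{DGL}. By bounded convergence, the expectation of the first term at $g=\wh g_M$ tends to zero. For the second term, symmetrization with independent signs $\varepsilon_i$ and Jensen's inequality give
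\[
\E\|\sigma_n-\sigma\|\le\frac2n\,\E\Big\|\sum_i\varepsilon_iQ(X_i,\cdot)\Big\|\le2\Delta_n.\qedhere
\]
\end{proof}

\end{document}
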